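# How Many Dimensions Does a Near-Optimal Margin Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

*If a retrieval task can be solved with margin $m$, how many dimensions are needed to solve it with margin $(1-\epsilon)m$?* Bangachev, Bresler, Kogan and Polyanskiy [BBKP26] proved that $O(\epsilon^{-4}m^{-2}\log n)$ dimensions suffice for every relevance matrix with $n$ documents. We show that the worst-case answer is
$$(2+o(1))\,\epsilon^{-2}m^{-2}\ln n$$
when $m\le(\ln n)^{-10}$, $\epsilon$ is bounded away from $1$, and $\epsilon m\ge n^{-o(1)}$. The same expression is correct up to a constant factor when $m$ and $\epsilon$ are as small as $n^{-c}$. For all margins $m\le 1/4$ and all small $\epsilon$, we determine the worst case up to a factor $O(\log(1/\epsilon))$. The upper bounds follow from Gordon's comparison theorem. The main work lies in the lower bounds, which hold against arbitrary embeddings, although an embedding only has to respect one inequality per entry.

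## 1 Introduction

### 1.1 Background and Motivation

An embedding-based retrieval system stores queries and documents as unit vectors and reads relevance from their inner products. The dimension sets the cost of storage and search. The margin sets how much noise the system tolerates. By [BBKP26], a dimension logarithmic in the number of documents retains any fixed fraction, less than one, of the best margin. Their bound grows quickly as this fraction approaches one, and their lower bound does not grow at all. This leaves a question.

> *Q: At what rate does the achievable margin approach its limit as the dimension grows?*

We find the worst-case rate, including its leading constant (Theorem 1.2).

> *Informal Main Result: For small margins, restricting to dimension $d$ costs $\sqrt{2\ln n/d}$ in margin. A Gaussian projection loses asymptotically no more than this, and for some tasks no embedding loses less.*

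### 1.2 Mathematical Model and Problem Formulation

**Retrieval Margin.** We use the model of [WBNL25, BBKP26]. A matrix $A\in\{0,1\}^{N\times n}$ records which of $n$ documents are relevant to each of $N$ queries.

**Definition 1.** Unit vectors $\{U_j\}_{j=1}^N,\{V_i\}_{i=1}^n\subset\mathbb R^d$ form a *margin-$\gamma$ embedding* of $A$ if $(2A_{ji}-1)\langle U_j,V_i\rangle\ge\gamma$ for all $i,j$. The largest such $\gamma\geq 0$ is denoted by $\mathsf m(d,A)$, with value $-\infty$ if there is none. We put $\mathsf m(+\infty,A)=\sup_d\mathsf m(d,A)$.

**Problem 1.** For $\epsilon\in(0,1)$, let $d_\epsilon(A)$ be the least $d$ with $\mathsf m(d,A)\ge(1-\epsilon)\mathsf m(+\infty,A)$. Determine
$$\mathsf D(n,\mu,\epsilon)=\max\{d_\epsilon(A):\ A\text{ has }n\text{ columns and }\mathsf m(+\infty,A)\ge\mu\}.$$

**Preliminary Observations.** The number of rows is unrestricted. By transposition, $n$ may be replaced by $\min(n,N)$ in every upper bound below. The function $d\mapsto\mathsf m(d,A)$ is nondecreasing. Projecting onto the span of the $V_i$ gives $d_\epsilon(A)\le n$, and taking $V_i=e_i$ gives $\mathsf m(+\infty,A)\ge n^{-1/2}$. We write $|\cdot|$ for the Euclidean norm.

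### 1.3 Prior work

**Margin and Dimension.** Ben-David, Eiron and Simon [BES02] used random projection to turn large margins into low-dimensional sign representations. The result we sharpen is the following.

**Theorem 1.1** ([BBKP26, Theorem 1.4]). $\mathsf D(n,\mu,\epsilon)=O(\epsilon^{-4}\mu^{-2}\log n)$.

The same paper shows that the matrix of all $k$-sparse rows needs dimension $\Omega(k\log(n/k))$ for a margin of the optimal order $k^{-1/2}$. That bound does not increase as $\epsilon\to0$. The proof of Theorem 1.1 projects only the documents and recovers the queries by duality.

**Lemma 1** ([BBKP26, Lemma 1]). Let $\gamma>0$ and let $Z_1,\dots,Z_n$ be vectors. There is a unit vector $U$ with $\langle U,Z_i\rangle\ge\gamma$ for all $i$ if and only if every point of $\mathsf{conv}\{Z_i\}$ has norm at least $\gamma$.

**Projecting Convex Hulls.** Narayanan and Nelson [NN19, Corollary 3.2] show that a linear map to $O(\delta^{-2}\log n)$ dimensions can preserve, up to additive error $\delta$, the norm of every point in the convex hull of $n$ unit vectors. With Lemma 1, this already gives $\mathsf D=O(\epsilon^{-2}\mu^{-2}\log n)$. We therefore regard the exponent $2$ in the upper bound as known. Gordon's theorem [Gor88] was used to keep convex sets separated under projection in [BMR14].

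**Lower Bounds for Dimension Reduction.** The optimal dimension in the Johnson–Lindenstrauss lemma is known up to constants [Alo03, LN17, AK17, Jai26]. Those lower bounds assume that prescribed real numbers are approximated from both sides. A margin embedding faces only one-sided constraints, and it need not resemble any given configuration. Topological lower bounds such as [HHM22] concern partial matrices and do not address the dependence on $\epsilon$. We know of no earlier lower bound for Problem 1 that contains the product of $\epsilon^{-2}$ and $\mu^{-2}\log n$.

### 1.4 Results

**Part 1: Main Result.** For small margins, the optimal replacement for the factor $O(\epsilon^{-4})$ in Theorem 1.1 is $2\epsilon^{-2}$.

**Theorem 1.2 (Main Result).** For every $\eta\in(0,1/2)$ there are $c_\eta>0$ and $n_\eta$ such that the following holds. If $n\ge n_\eta$, $\ n^{-c_\eta}\le\mu\le(\ln n)^{-10}$ and $n^{-c_\eta}\le\epsilon\le1-\eta$, then
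$$(2-\eta)\frac{\ln n}{\epsilon^2\mu^2}\ \le\ \mathsf D(n,\mu,\epsilon)\ \le\ (2+\eta)\frac{\ln n}{\epsilon^2\mu^2}.$$
A single matrix attains the lower bound for all these values of $\epsilon$.

The theorem combines the next two statements, as shown at the end of Section 3. The first is a short consequence of Lemma 1 and known Gaussian estimates.

**Theorem 1.3.** Let $A$ have $n\ge2$ columns and let $m=\mathsf m(+\infty,A)$. For every $\epsilon\in(0,1)$,
$$d_\epsilon(A)\le\Big\lceil\frac{2(1+m)^2\ln(2n)}{\epsilon^2m^2}\Big\rceil\qquad\text{and}\qquad d_\epsilon(A)=O\Big(\frac{\ln(2m^2n)}{\epsilon^2m^2}\Big).$$

**Part 2: Impossibility with the Sharp Constant.**

**Theorem 1.4.** Let $1/\theta\ge10$ be an integer, let $c=\theta^3/32$, and let $n$ be large in terms of $\theta$. Put $\ell=\ln n$ and $r=\lceil\ell^7\rceil$. For an integer $k\in[\ell^{13}/5,\,n^c]$, put $m_0=1/(1+2\sqrt{kr})$. There is a matrix $A$ with $n$ columns such that $\mathsf m(+\infty,A)\ge m_0$ and
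$$\mathsf m(d,A)\le m_0-(1-6\theta)\sqrt{\frac{2\ln n}{d}}\qquad\text{whenever}\qquad \frac{2\ln n}{m_0^2}\le d\le n^c.$$

In this matrix, queries and documents are sparse vectors with entries in $\{0,\pm1\}$, and a pair is relevant when its inner product is positive. The proof has three parts.

1. An irrelevant pair with disjoint supports becomes relevant when one common coordinate is added. In a near-optimal embedding, this typically raises the score by barely more than twice the margin. The averaged scores of irrelevant pairs are therefore confined, *from both sides*, to a window whose width is twice the loss in margin.
2. Rank $d$ forces the scores to fluctuate. We build two changes of measure, of relative entropy just below $\ln n$, that move the score by about $\pm\sqrt{2\ln n/d}$.
3. With $n$ random documents, the constraints hold outside a set so small that these changes of measure miss it. Hence both shifts must fit in the window.

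**Part 3: Impossibility over the Full Range.** If we give up a factor $\log(1/\epsilon)$, we can cover constant margins and arbitrarily small $\epsilon$ as well.

**Theorem 1.5.** There are absolute constants $c_0,\epsilon_0>0$ such that, for all $n^{-1/2}\le\mu\le1/4$ and $0<\epsilon\le\epsilon_0$,
$$\mathsf D(n,\mu,\epsilon)\ge c_0\min\Big\{n,\ \frac{\ln(2\mu^2n)}{\epsilon^2\mu^2\ln(1/\epsilon)}\Big\}.$$

By Theorem 1.3 and the bound $d_\epsilon\le n$, this is tight up to $O(\log(1/\epsilon))$. The proof again confines the scores to a narrow window. It then applies a product version of Alon's powering argument [Alo03].

## 2 Gaussian Projections Suffice: Proof of Theorem 1.3

For a compact set $T$, let $\mathsf w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Let $a_d$ be the expected norm of a standard Gaussian vector in $\mathbb R^d$, so that $a_d\ge\sqrt{d-1}$. We use two published results.

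**Theorem 2.1** ([Gor88, Corollary 1.2]). Let $T$ be a compact set of unit vectors, and let $G$ have $d$ rows and independent $\mathcal N(0,1)$ entries. Then $\mathbb E\min_{x\in T}|Gx|\ge a_d-\mathsf w(T)$.

**Theorem 2.2** ([Bel19, Proposition 1]). Let $K$ be the convex hull of $M\ge2$ points of the unit ball, and let $0<s\le1$. Then $\mathsf w(\{x\in K:|x|\le s\})\le4\sqrt{\max\{1,\ln(4eMs^2)\}}$.

*Proof of Theorem 1.3.* Take a margin-$m$ embedding. Let $K=\mathsf{conv}\{\pm V_i\}$ and $T=\{x\in K:|x|=m\}$. Put
$$X=\min_{x\in T}|Gx|,\qquad Y=\max_i|GV_i|.$$
Theorem 2.1 gives $\mathbb EX\ge ma_d-\mathsf w(T)$. Gaussian concentration gives $\mathbb EY\le a_d+\sqrt{2\ln n}$. Since $a_d+\sqrt{2\ln n}\ge\sqrt d$,
$$\mathbb E[X-(1-\epsilon)mY]\ge\epsilon m\sqrt d-\mathsf w(T)-m\sqrt{2\ln n}.$$
Suppose that the right side is nonnegative, and fix $G$ with $X\ge(1-\epsilon)mY>0$.

By Lemma 1, every $x\in\mathsf{conv}\{(2A_{ji}-1)V_i\}_i$ has $|x|\ge m$. Thus $mx/|x|\in T$ and $|Gx|\ge X$. Applying Lemma 1 to the vectors $GV_i/Y$ yields unit query vectors with margin $(1-\epsilon)m$. These document vectors have norm at most $1$, so normalizing them does not decrease the margin. Therefore
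$$d_\epsilon(A)\le\big\lceil(\mathsf w(T)+m\sqrt{2\ln n})^2/(\epsilon m)^2\big\rceil.$$
The first bound follows from $\mathsf w(T)\le\mathsf w(K)\le\sqrt{2\ln(2n)}$. The second follows from Theorem 2.2, together with $m^2n\ge1$ and $m^2\ln n\le\ln(m^2n)+1$. ∎

## 3 The Sharp Constant: Proofs of Theorems 1.4 and 1.2

In this section $\theta$ is fixed and $n\to\infty$. All asymptotic estimates are uniform in $k$, $d$ and the embedding.

Finite sets carry the uniform probability measure, and densities and the norms $\|\cdot\|_p$ refer to it. We identify a kernel $T(x,y)$ with the corresponding operator between $L_2$ spaces. Its Schatten norms are written $\|T\|_{S_p}$, so $\|T\|_{S_2}=\|T\|_2$. We use the standard inequalities
$$|\mathbb E[TT']|\le\|T\|_{op}\|T'\|_{S_1},\qquad|\mathbb E[TT']|\le\|T\|_{S_4}(\operatorname{rank}T')^{1/4}\|T'\|_2,\tag{1}$$
and the fact that a kernel $\langle f(x),g(y)\rangle$ has $S_1$ norm at most $\|f\|_2\|g\|_2$.

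### 3.1 The Matrix and Two Lemmas

Let $q=\lceil n^{8c}\rceil$. Let $\mathcal U$ and $\mathcal V$ be the sets of vectors in $\{0,\pm1\}^q$ with exactly $k$ and exactly $r$ nonzero entries. Put $\sigma(u,v)=1$ if $\langle u,v\rangle\ge1$, and $\sigma(u,v)=-1$ otherwise.

The matrix $A$ has rows indexed by $\mathcal U$, columns $v_1,\dots,v_n\in\mathcal V$, and entries $(1+\sigma)/2$. The unit vectors
$$\big(\sqrt{(1-m_0)/k}\;u,\ \sqrt{m_0}\big),\qquad\big(\sqrt{(1-m_0)/r}\;v,\ -\sqrt{m_0}\big)$$
have inner product $m_0(2\langle u,v\rangle-1)$. Hence $\mathsf m(+\infty,A)\ge m_0$. We choose the columns by the next lemma, which applies the Occam's razor argument [BEHW87] twice.

**Lemma 2.** The columns can be chosen so that the following holds for every $d\le n^{\theta/2}$ with $\mathsf m(d,A)\ge0$. There are $\gamma\in[\mathsf m(d,A)-3/n,\,1]$ and unit vectors $(U_u)_{u\in\mathcal U}$, $(V_v)_{v\in\mathcal V}$ in $\mathbb R^d$ such that
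$$\mathbb P_u\big[\sigma(u,v)\langle U_u,V_v\rangle<\gamma\big]\le n^{-1+3\theta}$$
for all $v$ outside an *exceptional* set of measure at most $n^{-\theta}$.

Fix $d$ in the range of Theorem 1.4, and set
$$L=2(1-5\theta)\ell,\quad\rho=\sqrt{L/d},\quad\lambda=\ln\ell,\quad k'=\lfloor(1-\theta)k\rfloor,\quad r'=\lfloor(1-\theta)r\rfloor.$$
Then $n^{-c/2}\le\rho<m_0$ and $d\ge8\ell kr\ge\ell^{20}$. Let $\Lambda=\{\pm e_1,\dots,\pm e_q\}$. The second lemma supplies the changes of measure. They are a form of Cramér's exponential tilting.

**Lemma 3.** Let $P(w,z)=\sum_i\psi_i(w)\psi_i(z)$, where the $\psi_i$ are at most $d$ orthonormal odd functions on $\Lambda$. Assume that $P(w,w)\le\lambda^2d$ for all $w$. For $x\in\Lambda^{k'}$ and $y\in\Lambda^{r'}$, put
$$H(x,y)=\frac{\rho}{\sqrt{k'r'}}\sum_{s,t}P(x_s,y_t).$$
There are probability densities $p_y^\pm$ on $\Lambda$ such that the kernels $F^\pm(x,y)=\prod_sp^\pm_y(x_s)$ have the following properties.

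1. For every $y$, $\|p_y^\pm\|_2\le2$ and $\|F^\pm(\cdot,y)\|_{1+\theta}\le e^{\theta(L+1)/2}$.
2. $\|F^\pm-1\|_{op}=O(\ell^{-5/8})$.
3. $\frac12(F^+-F^-)=\chi(y)H+R$, where $0\le\chi\le1$, $\mathbb E\chi=1-o(1)$ and $\|R\|_{S_4}^4=O(\ell^{-1/2}/d)$.

Both lemmas are proved in Appendix A. Note that $\|H\|_{op}\le\rho$, because the functions $k'^{-1/2}\sum_s\psi_i(x_s)$ are orthonormal, as are their analogues in $y$.

### 3.2 Proof of Theorem 1.4

We may assume $\mathsf m(d,A)\ge0$. Take $\gamma,U,V$ from Lemma 2. Since $\sqrt{1-5\theta}\ge1-3\theta$, it suffices to prove
$$\gamma\le m_0-(1-2\theta-o(1))\rho.\tag{2}$$
We may therefore also assume $\gamma\ge m_0-\rho>0$.

**Step 1: The linear part of the embedding.** Call a tuple of elements of $\Lambda$ *proper* if its entries lie on distinct coordinate axes. For $\mathbf x\in\Lambda^k$, let $U(\mathbf x)=U_{\mathbf x_1+\dots+\mathbf x_k}$ if $\mathbf x$ is proper, and $U(\mathbf x)=0$ otherwise. Define $V$ on $\Lambda^r$ in the same way. Both functions are symmetric and take values in the unit ball.

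Write the Hoeffding decomposition [Hoe48] as $U=\sum_{I\subseteq[k]}U_I$. The term $U_I$ depends only on the coordinates in $I$ and has mean zero in each of them. The terms are orthogonal, so symmetry gives $\|U_I\|_2^2\le1/\binom k{|I|}$. Put
$$\bar U=U_\emptyset,\qquad a(\mathbf x_s)=U_{\{s\}},\qquad\omega_U^2=\sum_{|I|\ge2}\|U_I\|_2^2,$$
and define $\bar V,b,\omega_V$ likewise. Then
$$|\bar U|^2+k\|a\|_2^2+\omega_U^2\le1,\qquad|\bar V|^2+r\|b\|_2^2+\omega_V^2\le1.\tag{3}$$

Split $b=b_o+b_e$ into its odd and even parts, and let $\Lambda_0=\{w:|b_o(w)|^2\le\lambda/r\}$. This set is symmetric and has measure at least $1-1/\lambda$. Take a singular value decomposition $\mathbf 1_{\Lambda_0}b_o=\sum_is_i\psi_iz_i$. It has at most $d$ terms, with $s_i>0$, orthonormal functions $\psi_i$ and orthonormal vectors $z_i$. Each $\psi_i$ is odd and supported on $\Lambda_0$.

Let $P$ be the projection onto the span of those $\psi_i$ with $s_i^2\ge1/(\lambda rd)$. Then
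$$P(w,w)\le\lambda rd\,|\mathbf 1_{\Lambda_0}b_o(w)|^2\le\lambda^2d,\qquad\|Pb-\mathbf 1_{\Lambda_0}b_o\|_2^2\le\frac1{\lambda r}.\tag{4}$$
Let $F^\pm$ be the kernels that Lemma 3 gives for this $P$.

**Step 2: Distributions on which the constraints hold.** An *experiment* is specified by a kernel $F\in\{1,F^+,F^-\}$, a set $S\in\{\Lambda,\Lambda_0\}$, and at most $2/\theta$ *slots*, each of type $+$, $-$ or $0$. It generates $(\mathbf x,\mathbf y)\in\Lambda^k\times\Lambda^r$ by the following independent choices.

- The prefixes $(x,y)\in\Lambda^{k'}\times\Lambda^{r'}$ have joint density $F$. In particular, $y$ is uniform.
- The $i$-th slot $(\mathbf x_{k'+i},\mathbf y_{r'+i})$ is $(w,w)$, $(w,-w)$ or $(w,w')$ according as its type is $+$, $-$ or $0$. Here $w,w'$ are fresh independent uniform elements of $S$.
- All other coordinates are uniform in $\Lambda$.

The *value* of an experiment is the number of $+$ slots minus the number of $-$ slots. We claim that, for some $\xi=O(n^{-2c})$,
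$$\begin{aligned}\mathbb E\big(\langle U(\mathbf x),V(\mathbf y)\rangle+\gamma\big)_+&\le\xi&&\text{in every experiment of value }0,\\ \mathbb E\big(\gamma-\langle U(\mathbf x),V(\mathbf y)\rangle\big)_+&\le\xi&&\text{in every experiment of value }1.\end{aligned}\tag{5}$$
The integrands are at most $2$, so it is enough to bound the probabilities of three bad events.

First, two coordinates that do not form a $\pm$ slot may share an axis. Generate $\mathbf y$ and then $\mathbf x$, one coordinate at a time. Each coordinate that is not a signed copy has conditional density of $L_2$ norm at most $2$. It thus lands on a given axis with probability at most $2/\sqrt q$. So this event has probability at most $(k+r)^2/\sqrt q=O(n^{-2c})$. Outside it, both tuples are proper and the inner product of their sums equals the value.

Second, the sum of $\mathbf y$ may be exceptional. Since $\mathbf y$ has density at most $4^{1/\theta}$, this has probability $O(n^{-\theta})$.

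Third, for a proper $\mathbf y$ whose sum is not exceptional, $\mathbf x$ may be proper and violate the margin inequality. Such tuples $\mathbf x$ have uniform measure at most $n^{-1+3\theta}$. Given $\mathbf y$, the density of $\mathbf x$ is at most $(2q)^{2/\theta}F(x,y)$. By Hölder's inequality and Lemma 3(1), the probability is at most
$$(2q)^{2/\theta}\,e^{\theta(L+1)/2}\,n^{-(1-3\theta)\theta/(1+\theta)}=O\big(n^{\theta^2/2}\,n^{\theta(1-5\theta)}\,n^{-\theta(1-4\theta)}\big)=O(n^{-\theta^2/2}).$$
This proves (5). Note that $\sqrt\xi=o(\rho)$ and $\xi\sqrt{kr}=o(1)$.

**Step 3: The nonlinear part is small.** For vector-valued $f,g$, let $\operatorname{Cov}_S(f,g)=\mathbb E_S\langle f,g\rangle-\langle\mathbb E_Sf,\mathbb E_Sg\rangle$. Put $\tau(S)=\sqrt{kr}\operatorname{Cov}_S(a,b)$.

Apply (5) with $F=1$ and $S=\Lambda$, first with no slot and then with one $+$ slot. This gives
$$\langle\bar U,\bar V\rangle\le-(\gamma-\xi),\qquad\tau(\Lambda)\ge2\sqrt{kr}\,(\gamma-\xi).$$
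By (3) and Cauchy–Schwarz, $(\gamma-\xi)+\tau(\Lambda)+\omega_U\omega_V\le1$. Consequently
$$\tau(\Lambda)\le1-\gamma+\xi,\qquad 0\le\omega_U\omega_V\le1-\frac{\gamma-\xi}{m_0}\le\frac{2\rho}{m_0}.\tag{6}$$
In particular, $\gamma\le m_0+\xi=o(1)$.

**Step 4: The even part contributes little.** Let $\tau_o=\sqrt{kr}\operatorname{Cov}_{\Lambda_0}(a,b_o)$ and $\tau_e=\sqrt{kr}\operatorname{Cov}_{\Lambda_0}(a,b_e)$. By (3), each of $\tau_o$, $\tau_e$ and $\tau(\Lambda_0)=\tau_o+\tau_e$ has absolute value at most $1+o(1)$.

Consider experiments with $F=1$, $S=\Lambda_0$ and exactly $2/\theta$ slots. Given the slots, $U$ and $V$ are independent. Their conditional means are
$$\bar U+\sum_ia(\mathbf x_{k'+i})+f_2\qquad\text{and}\qquad\bar V+\sum_ib(\mathbf y_{r'+i})+g_2,$$
where $f_2,g_2$ consist of boundedly many Hoeffding terms of order at least two. Their $L_2$ norms are $O(1/k)$ and $O(1/r)$, also after restriction to $\Lambda_0$. By Cauchy–Schwarz, they contribute $o(1/\sqrt{kr})$ to the covariance of the two conditional means. So with $j_+$ slots of type $+$ and $j_-$ slots of type $-$,
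$$\sqrt{kr}\;\mathbb E\langle U,V\rangle=\sqrt{kr}\,\langle\mathbb EU,\mathbb EV\rangle+j_+(\tau_e+\tau_o)+j_-(\tau_e-\tau_o)+o(1).$$
The first term on the right does not depend on the types.

Compare $(j_+,j_-)=(1/\theta,1/\theta)$, which has value $0$, with $(1,0)$, which has value $1$. By (5) and $\gamma>0$, we get $2\tau_e/\theta\le\tau(\Lambda_0)+o(1)\le1+o(1)$. Together with (4), this shows that for large $n$,
$$\sqrt{kr}\;\mathbb E\langle a,Pb\rangle=\tau_o+o(1)\ge\tau(\Lambda_0)-\theta.\tag{7}$$

**Step 5: A two-sided window.** From now on, let $S\in\{\Lambda,\Lambda_0\}$ minimize $\tau(S)$, and put $\tau=\tau(S)$. Conditioning on the prefix and the next coordinate under the uniform measure, write
$$f_x(w)=\mathbb E[U\mid x,\ \mathbf x_{k'+1}=w]=\mathbb E[U\mid x]+a(w)+a'(x,w).$$
Here $a'=\sum_{\emptyset\ne I\subseteq[k']}U_{I\cup\{k'+1\}}$, which has mean zero in $x$. Replacing $k'+1$ by each of the $k-k'$ indices beyond the prefix gives orthogonal functions of equal norm. Hence $\|a'\|_2^2\le\omega_U^2/(\theta k)$. Define $g_y$ and $b'$ from $V$ in the same way, so that $\|b'\|_2^2\le\omega_V^2/(\theta r)$.

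Define the averaged score $M$, its slack $Q$ and the window $W$ by
$$M(x,y)=\langle\mathbb E_Sf_x,\mathbb E_Sg_y\rangle,\qquad Q=-\gamma-M,\qquad W(x,y)=\operatorname{Cov}_S(f_x,g_y)-2\gamma.$$
In an experiment with a single slot, $\mathbb E[\langle U,V\rangle\mid x,y]$ equals $M$ if the slot has type $0$, and $M+W+2\gamma$ if it has type $+$. By (5) and Jensen's inequality,
$$\mathbb E[F\,(-Q)_+]\le\xi,\qquad\mathbb E[F\,(Q-W)_+]\le\xi\qquad\text{for }F\in\{1,F^+,F^-\}.\tag{8}$$
Thus $0\le Q\le W$ up to negligible errors. In particular, $\mathbb E(-W)_+\le2\xi$.

We next show that the window is narrow. We have the identity
$$\frac{1-\gamma}{\sqrt{kr}}-2\gamma=\Big(2+\frac1{\sqrt{kr}}\Big)(m_0-\gamma).\tag{9}$$
By (6) and (9), the mean $\overline W=\mathbb EW=\tau/\sqrt{kr}-2\gamma$ is at most $3\rho$. Hence $\mathbb E|W|\le4\rho$. Expanding the covariance gives
$$W=W_1(x)+W_2(y)-\overline W+W_3(x,y),$$
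where $W_1=\mathbb E_yW$, $W_2=\mathbb E_xW$ and $W_3=\operatorname{Cov}_S(a'(x,\cdot),b'(y,\cdot))$. By (6),
$$\|W_3\|_{S_1}\le2\|a'\|_2\|b'\|_2\le\frac{2\omega_U\omega_V}{\theta\sqrt{kr}}=O(\rho).$$

Let $G(x,y)=G_1(x)G_2(y)$, where $G_i$ is the indicator of $|W_i|\le\lambda\rho$. Markov's inequality gives $\mathbb EG_i\ge1-4/\lambda$. Multiplication by $G$ increases neither rank nor trace norm. Moreover, $|Q|\le|W|+(Q-W)_++(-Q)_+$, and the last two terms are at most $2$. Using (8), we obtain
$$\|GW\|_{S_1}=O(\lambda\rho),\qquad\|GQ\|_2\le\|GW\|_2+O(\sqrt\xi)=O(\lambda\rho),\qquad\operatorname{rank}(GQ)\le d+1.\tag{10}$$

**Step 6: The two shifts must fit in the window.** We estimate $\Delta=\mathbb E[(F^--F^+)GQ]$ in two ways. By (8), (1), (10) and Lemma 3(2),
$$\Delta\le\mathbb E[F^-GW]+2\xi\le\mathbb E[GW]+O(\ell^{-5/8}\lambda\rho)+2\xi\le\overline W+o(\rho).\tag{11}$$

On the other hand, Lemma 3(3) gives
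$$\Delta=2\,\mathbb E[H\chi G(M+\gamma)]-2\,\mathbb E[RGQ].$$
By (1) and (10), the last term is $O(\ell^{-1/8}\lambda\rho)=o(\rho)$.

The kernel $\chi G(M+\gamma)$ is the inner product of $G_1(x)(\mathbb E_Sf_x,\sqrt\gamma)$ and $\chi(y)G_2(y)(\mathbb E_Sg_y,\sqrt\gamma)$. These bounded functions are within $o(1)$ in $L_2$ of $(\mathbb E[U\mid x],\sqrt\gamma)$ and $(\mathbb E[V\mid y],\sqrt\gamma)$. Since $\|H\|_{op}\le\rho$, making this replacement costs $o(\rho)$. After it, only the first-order Hoeffding terms correlate with $H$. Thus
$$\Delta=2\rho\sqrt{k'r'}\;\mathbb E\langle a,Pb\rangle+o(\rho)\ge2\rho(\tau-2\theta)-o(\rho),\tag{12}$$
where we used (7) and $\sqrt{kr}\,|\mathbb E\langle a,Pb\rangle|\le1$.

Combining (11) and (12),
$$2\gamma\le\tau\Big(\frac1{\sqrt{kr}}-2\rho\Big)+4\theta\rho+o(\rho).$$
The bracket is positive because $\rho<m_0$. Substituting $\tau\le1-\gamma+\xi$ and using $\gamma=o(1)$, we get
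$$\frac{1-\gamma}{\sqrt{kr}}-2\gamma\ge(2-4\theta-o(1))\rho.$$
By (9), this is (2). ∎

### 3.3 Proof of Theorem 1.2

The upper bound follows from Theorem 1.3, since $(1+m)/m\le(1+\mu)/\mu$ for $m\ge\mu$, and $\mu=o(1)$.

For the lower bound, choose $\theta$ with $(1-6\theta)^2>1-\eta/2$, and let $c_\eta=c/5$. Let $k$ be the largest integer for which $m_0\ge\mu$. Then $\ell^{13}/5\le k\le n^c$ and $m_0=(1+o(1))\mu$. Let $A$ be the matrix of Theorem 1.4, which does not depend on $\epsilon$.

Take $d=\lceil(2-\eta)\ell/(\epsilon\mu)^2\rceil$. We have $d\le n^c$, and $\epsilon\le1-\eta$ gives $d\ge2\ell/m_0^2$. For large $n$,
$$\mathsf m(d,A)\le m_0-\frac{1-6\theta-o(1)}{\sqrt{1-\eta/2}}\,\epsilon m_0<(1-\epsilon)m_0\le(1-\epsilon)\mathsf m(+\infty,A).$$
Hence $d_\epsilon(A)>d$. ∎

## 4 The Full Range: Proof of Theorem 1.5

Notation is local to this section, and implied constants are absolute. Let $k=\lfloor1/(16\mu^2)\rfloor$ and $q=\lfloor n/(3k)\rfloor$, so that $q\ge\max\{2,2\mu^2n\}$.

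The rows of $A$ are the pairs $(x,z)\in[q]^k\times[3]^k$. Its columns are the triples $(s,w,t)\in[k]\times[q]\times[3]$. An entry is $1$ exactly when $x_s=w$ or $z_s=t$. Repeating columns brings their number to $n$ without changing any margin.

The function
$$2\cdot\mathbf 1[x_s=w]+2\big(\mathbf 1[z_s=t]-\tfrac13\big)-\tfrac13$$
equals $-1$ on the zeros of $A$ and is at least $1$ on the ones. Each of its three terms is an inner product of a row vector and a column vector of constant norms. The products of the norms are $2\sqrt k$, $\frac43\sqrt k$ and $\frac13$. Balancing the norms and concatenating gives
$$\mathsf m(+\infty,A)\ge m_1:=\frac3{10\sqrt k+1}\ge\mu.$$

We will prove that
$$d_\epsilon(A)=\Omega\Big(\frac{k\ln q}{\epsilon^2\ln(1/\epsilon)}\Big)\qquad\text{for }q^{-1/2}\le\epsilon\le\epsilon_0.\tag{13}$$
This implies the theorem. If $\epsilon<q^{-1/2}\le\epsilon_0$, then monotonicity and (13) at $q^{-1/2}$ give $d_\epsilon=\Omega(kq)=\Omega(n)$. If $q<\epsilon_0^{-2}$, note that the $k$ columns $(s,1,1)$ display all sign patterns. Their vectors are then linearly independent, so $d_\epsilon\ge k=\Omega(n)$.

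To prove (13), fix an embedding $U,V$ in $\mathbb R^d$ with margin $\gamma=(1-\epsilon)m_1=\Theta(k^{-1/2})$.

**Step 1: How the norm is divided.** Take the two-variable Hoeffding decompositions
$$U=U_0+U_1(x)+U_2(z)+U_3(x,z),\qquad V=V_0(s)+V_1(s,w)+V_2(s,t)+V_3(s,w,t),$$
the second for each fixed $s$. Put $\nu_i=\|U_i\|_2\|V_i\|_2$, so that $\sum_i\nu_i\le1$. Let $c_i=\mathbb E[\langle U_i,V_i\rangle\mid w=x_s,\ t=z_s]$. Then $|c_0|\le\nu_0$. For $i\ge1$ we have $|c_i|\le\nu_i/\sqrt k$, because $\sum_s\|\mathbb E[U_i\mid x_s,z_s]\|_2^2\le\|U_i\|_2^2$.

Condition on whether $w=x_s$ and on whether $t=z_s$. The mean of $\langle U,V\rangle$ is then $c_0+\zeta c_1+\zeta'c_2+\zeta\zeta'c_3$. Here $\zeta=1$ if $w=x_s$ and $\zeta=-1/(q-1)$ otherwise. Similarly, $\zeta'=1$ if $t=z_s$ and $\zeta'=-1/2$ otherwise. The margin constraints give
$$c_0+c_2\ge\gamma-O(\epsilon\gamma),\qquad c_0-\frac{c_2}2\le-\gamma+O(\epsilon\gamma),\qquad c_0+c_1-\frac{c_2+c_3}2\ge\gamma.$$
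Put $\delta=c_2-4\gamma/3$. It follows that $\delta\ge-O(\epsilon\gamma)$ and
$$\nu_0\ge\frac\gamma3-\frac\delta2-O(\epsilon),\qquad\nu_1+\frac{\nu_3}2\ge2\sqrt k\gamma-O(\epsilon),\qquad\nu_2\ge\sqrt k\Big(\frac{4\gamma}3+\delta\Big).$$
Adding these and using $\gamma/m_1=1-\epsilon$ gives $\nu_3/2+(\sqrt k-\frac12)\delta\le O(\epsilon)$. So $\nu_3$ and $|\delta|$ are $O(\epsilon)$. By Cauchy–Schwarz,
$$\|U_2+U_3\|_2\,\|V_2+V_3\|_2\le1-\nu_0-\nu_1\le\tfrac43\sqrt k\gamma+O(\epsilon).\tag{14}$$

**Step 2: A two-sided window.** Let $f_s(x,t)=\mathbb E[U_2+U_3\mid x,\ z_s=t]$ and $g_s(w,t)=(V_2+V_3)(s,w,t)$. Define
$$M_s(x,w)=\langle U_0+U_1(x),V_0(s)+V_1(s,w)\rangle+\frac\gamma3,\qquad\Gamma_s(x,w)=\mathbb E_t\langle f_s(x,t),g_s(w,t)\rangle.$$
If $w=x_s$, averaging the constraints over $(z,t)$ gives $M_s(x,x_s)\ge\gamma$. If $w\ne x_s$, average separately over $t=z_s$ and over $t\ne z_s$. This gives
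$$\frac{4\gamma}3-\Gamma_s\le M_s\le\frac12\Big(\Gamma_s-\frac{4\gamma}3\Big).$$
With $\alpha_s(x)=\|f_s(x,\cdot)\|_2$ and $\beta_s(w)=\|g_s(w,\cdot)\|_2$, we conclude that
$$|M_s(x,w)|\le\alpha_s(x)\beta_s(w)-4\gamma/3\qquad\text{whenever }w\ne x_s.\tag{15}$$

We have $\sum_s\mathbb E\alpha_s^2\le\|U_2+U_3\|_2^2$. So (14) gives $\mathbb E_{s,x,w}[\alpha_s\beta_s]\le4\gamma/3+O(\epsilon\gamma)$. The right side of (15) can be negative only when $w=x_s$, which has probability $1/q$. Hence $\mathbb E(\alpha_s\beta_s-4\gamma/3)_+=O(\epsilon\gamma)$.

Let $\alpha_s^*,\beta_s^*$ be $0.9$-quantiles of $\alpha_s,\beta_s$. Both $\alpha_s(x)\ge\alpha_s^*$ and $\beta_s(w)\ge\beta_s^*$ hold with probability at least $0.01$. By Markov's inequality, there is an absolute $C\ge1$ such that at least $0.9k$ indices satisfy $\alpha_s^*\beta_s^*-4\gamma/3\le C\epsilon\gamma$.

Call such an index *usable for $x$* if also $\alpha_s(x)\le\alpha_s^*$ and $\beta_s(x_s)\le\beta_s^*$. A random index is usable for a random $x$ with probability at least $0.7$. If $s$ is usable for both $x$ and $x'$, and $x_s\ne x'_s$, then (15) gives
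$$|M_s(x,x'_s)|\le C\epsilon\,M_s(x,x_s).\tag{16}$$

**Step 3: Powering.** Let $h=\lceil k/2\rceil$. At least $0.4q^k$ strings have $h$ or more usable indices. So for some $I\subseteq[k]$ of size $h$, all indices in $I$ are usable for at least $0.4\cdot2^{-k}q^k$ strings. Among these, choose a set $\mathcal X$ of at least $(q/10)^h$ strings with distinct restrictions to $I$.

Let $p=\lfloor\ln q/(2\ln(1/\epsilon))\rfloor$. Then $p\ge1$ and $q\epsilon^{2p}\ge1$. Define
$$T(x,x')=\prod_{s\in I}\Big(\frac{M_s(x,x'_s)}{M_s(x,x_s)}\Big)^p,\qquad x,x'\in\mathcal X.$$
The diagonal entries of $T$ equal $1$. By (16), the squares in each row sum to at most $(1+q(C\epsilon)^{2p})^h\le(2q(C\epsilon)^{2p})^h$. Therefore
$$\operatorname{rank}T\ge\frac{(\operatorname{tr}T)^2}{\|T\|_F^2}\ge(20C^2\epsilon^2)^{-ph}.$$
After rescaling the rows, every column of $T$ is a polynomial of degree at most $ph$ in the vector $U_1(x)\in\mathbb R^d$. Hence
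$$\operatorname{rank}T\le\binom{d+ph}{ph}\le\Big(e\big(1+\tfrac d{ph}\big)\Big)^{ph}.$$
For small $\epsilon_0$, the two bounds give $d=\Omega(ph/\epsilon^2)$, which is (13). ∎

## 5 Limitations

The constant $2$ is established only in the range of Theorem 1.2. We have not optimized $c_\eta$ or the exponent $10$, and $n_\eta$ is far beyond practical corpus sizes. For other margins up to $1/4$, including constant ones, a factor $\log(1/\epsilon)$ separates our bounds.

The lower bounds are worst-case statements, proved with matrices that can have many more queries than documents. They do not determine the dependence on $\epsilon$ for the matrix of all $k$-sparse rows. They also do not address the case $\epsilon=1$, in which only the signs must be kept.

## Appendix A: Missing Details from Section 3

### A.1 Proof of Lemma 2

Let $J=\lceil n^{1-2\theta}\rceil$ and $\delta=n^{-\theta}/4$. For each $d$, fix a $1/n$-net $\mathcal N_d$ of the unit sphere of $\mathbb R^d$ with at most $(3n)^d$ points.

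A *hypothesis* consists of a dimension $d\le n^{\theta/2}$, a multiple $\gamma\in[-1,1]$ of $1/n$, and points $w_1,\dots,w_J\in\mathcal N_d$. Given $\mathbf u\in\mathcal U^J$, the hypothesis *fits* $v$ if some $z\in\mathcal N_d$ satisfies $\sigma(u_j,v)\langle w_j,z\rangle\ge\gamma$ for all $j$. Call $\mathbf u$ *misleading* if some hypothesis fits $v_1,\dots,v_n$ but fails to fit more than a $\delta$ fraction of $\mathcal V$.

Draw $v_1,\dots,v_n$ independently and uniformly. A fixed $\mathbf u$ is misleading with probability at most
$$n^{\theta/2}(2n+1)(3n)^{Jn^{\theta/2}}e^{-\delta n}\le\delta.$$
We can thus fix columns for which at most a $\delta$ fraction of all $\mathbf u$ are misleading.

Take an optimal embedding of $A$ in dimension $d$ and round its vectors to $\mathcal N_d$. The result satisfies all margin inequalities with some multiple $\gamma\ge\mathsf m(d,A)-3/n$ of $1/n$. Let $U_u$ be the rounded query vectors. For every $\mathbf u$, the hypothesis $(d,\gamma,U_{u_1},\dots,U_{u_J})$ fits all the chosen columns. Hence, for independent uniform $\mathbf u$ and $v$, it fails to fit $v$ with probability at most $2\delta$.

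Call $v$ exceptional if every $z\in\mathcal N_d$ has $\mathbb P_u[\sigma(u,v)\langle U_u,z\rangle<\gamma]>n^{-1+3\theta}$. For such a $v$, the probability over $\mathbf u$ of a fit is at most $(3n)^de^{-n^\theta}\le1/2$. So the exceptional set has measure at most $4\delta=n^{-\theta}$. For every other $v$, let $V_v$ be a point $z$ witnessing that $v$ is not exceptional. For exceptional $v$, choose $V_v$ arbitrarily. ∎

### A.2 Proof of Lemma 3

Here we write $k,r$ for $k',r'$. We use only that $r=\Theta(\ell^7)$, $k=\Omega(\ell^{13})$ and $\ell^{20}\le d\le n$. Since $P$ is a projection, $\mathbb E_w[P(w,z)P(w,z')]=P(z,z')$. In particular, $\|P(\cdot,z)\|_2\le\lambda\sqrt d$ and $\mathbb EP^2\le d$. Since $P$ is odd in each variable, it has mean zero in each.

**Construction.** Put
$$h_y(w)=\frac\rho{\sqrt{kr}}\sum_tP(w,y_t),\qquad e_y=\sqrt{1+h_y^2}-1,\qquad Z_y=1+\mathbb Ee_y.$$
The function $h_y$ is odd, $e_y$ is even, and $0\le e_y\le\min\{|h_y|,h_y^2/2\}$. Also
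$$K(y,y'):=k\,\mathbb E_w[h_yh_{y'}]=\frac{\rho^2}r\sum_{t,t'}P(y_t,y'_{t'}),\qquad\mathbb E_{y,y'}K^2\le\rho^4d=\frac{L^2}d.\tag{17}$$

Call $y$ *good* if $K(y,y)\le L+1$. The mean of $K(y,y)$ is at most $L$. Separating the terms with $t=t'$ from the others shows that its variance is $O(\lambda^4L^2/r+L^2/d)=o(1)$. So $y$ is good with probability $1-o(1)$.

For good $y$, set
$$p_y^\pm=(1+e_y\pm h_y)/Z_y,\qquad\chi(y)=1/Z_y.$$
For other $y$, set $p_y^\pm=1$ and $\chi(y)=0$. The $p_y^\pm$ are probability densities. For good $y$ we have $1\le Z_y\le1+(L+1)/(2k)$, so $\mathbb E\chi=1-o(1)$.

**Part 1.** Only good $y$ need checking. We have $\|p_y^\pm\|_2^2\le1+2\|h_y\|_2^2\le4$. With $\nu=1+\theta$, every real $t$ satisfies
$$\cosh(\nu t)\le1+\nu(\cosh t-1)+\tfrac{\nu\theta}2\sinh^2t.$$
Indeed, comparing the coefficients of $t^{2i}$ reduces this to $1+\nu+\dots+\nu^{2i-2}\le4^{i-1}$. That holds because the left side is at most $(1+\nu+\nu^2)^{i-1}$.

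Write $h_y=\sinh t$, so that $p_y^\pm=e^{\pm t}/Z_y$. The function $t$ is odd, and $Z_y^\nu\ge1+\nu(Z_y-1)$. Hence
$$\mathbb E(p_y^\pm)^\nu=\frac{\mathbb E\cosh(\nu t)}{Z_y^\nu}\le1+\frac{\nu\theta(L+1)}{2k}.$$
Raising this to the power $k/\nu$ proves Part 1.

**Overlaps.** For good $y,y'$, put
$$\alpha=\frac{\mathbb E[e_ye_{y'}]-\mathbb Ee_y\,\mathbb Ee_{y'}}{Z_yZ_{y'}},\qquad\beta=\frac{\mathbb E[h_yh_{y'}]}{Z_yZ_{y'}}.$$
By parity, $\mathbb E[p^\pm_yp^\pm_{y'}]=1+\alpha+\beta$ and $\mathbb E[p_y^\pm p_{y'}^\mp]=1+\alpha-\beta$. Both $k|\alpha|$ and $k|\beta|$ are at most $L+1$.

Let $\kappa=\ell^{-5/4}$, and call a pair of good points *rare* if $k(|\alpha|+|\beta|)>\kappa$. We claim that the rare pairs have measure at most $n^{-10}$. Fix a good $y$ and let $y'$ be uniform. Put $B=\lambda(L+1)/\sqrt r$, so that $\kappa/B=\omega(\ell)$.

First, $K(y,y')=\rho\sqrt{k/r}\sum_th_y(y'_t)$ is a sum of independent centered terms. Each is bounded by $B$, because $|h_y(z)|\le\|h_y\|_2\sqrt{P(z,z)}$. The total variance is at most $\rho^2(L+1)=O(\ell^{-18})$. Bernstein's inequality gives $\mathbb P[|K|>\kappa/2]=e^{-\omega(\ell)}$.

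Second,
$$k\,\mathbb E_w[e_ye_{y'}]\le\sum_t\phi(y'_t),\qquad\text{where }\phi(z)=\rho\sqrt{k/r}\;\mathbb E_w\big[e_y(w)|P(w,z)|\big]\in[0,B].$$
The mean of this sum is at most
$$\rho\sqrt{kr}\,\lambda\sqrt d\;\mathbb Ee_y=O\big(\lambda\ell^{3/2}\sqrt{r/k}\big)=o(\kappa).$$
By the Chernoff bound, the sum exceeds $\kappa/2$ with probability $e^{-\Omega(\kappa/B)}=e^{-\omega(\ell)}$. Finally, $k\,\mathbb Ee_y\,\mathbb Ee_{y'}\le(L+1)^2/k=o(\kappa)$ for good $y'$. This proves the claim.

**Parts 2 and 3.** For any kernel $T$,
$$\|T\|_{S_4}^4=\mathbb E_{y,y'}\big(\mathbb E_x[T(x,y)T(x,y')]\big)^2.$$
We apply this to $T=F^\pm-1$ and to $T=R:=\frac12(F^+-F^-)-\chi H$. In both cases the inner expectation vanishes unless $y$ and $y'$ are good.

For $F^\pm-1$, the inner expectation is $(1+\alpha+\beta)^k-1$. As a function of $x$, the kernel $\chi H=\sum_sh_y(x_s)/Z_y$ is the first-order Hoeffding part of $\frac12(F^+-F^-)$. So for $R$, the inner expectation is
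$$\tfrac12\big[(1+\alpha+\beta)^k-(1+\alpha-\beta)^k\big]-k\beta.$$

On rare pairs, both expressions are $O(e^{2L})=O(n^4)$. Such pairs thus contribute $O(n^{-2})$. On the other pairs, the first expression is at most $2\kappa$ in absolute value. By the mean value theorem, the second is at most $2\kappa k|\beta|\le2\kappa|K(y,y')|$ in absolute value. Using (17),
$$\|F^\pm-1\|_{op}^4\le4\kappa^2+O(n^{-2})=O(\ell^{-5/2}),\qquad\|R\|_{S_4}^4\le\frac{4\kappa^2L^2}d+O(n^{-2})=O\Big(\frac{\ell^{-1/2}}d\Big).\qquad∎$$
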